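\documentclass[aps,pre,onecolumn,10pt,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The spectral sector of large directed higher-order networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Directed interactions can destroy synchronization by moving Laplacian eigenvalues away from the real axis. For a network with $N$ nodes, the Dmitriev--Dynkin theorem states that the largest possible ratio $|\im\Lambda|/|\re\Lambda|$ is $\cot(\pi/N)$. We ask what becomes of this limit for weighted directed hypergraphs whose hyperedges have one head and $d$ tail nodes, and we find that it is governed by the effective size $M=2N/(d+1)$. For all $d\ge1$ and $N\ge d+1$, the largest ratio lies between $\cot(\pi/\lfloor M\rfloor)$ and $M/\pi+9\pi/M$. If $N/(d+1)$ is an integer not smaller than $2\times10^5$, it equals $\cot(\pi/M)$, and the possible nonzero eigenvalues form exactly the corresponding sector. The lower bound comes from a ring of groups of about $(d+1)/2$ nodes, which is balanced when $d$ is odd. As an application, we consider resonantly coupled Stuart--Landau oscillators whose widest stable sector has a finite slope $\kappa_*>6$. The smallest connected hypergraph on which linear stability of synchronization fails then has $\frac{\pi}{2}(d+1)(\kappa_*+O(1))$ nodes.
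\end{abstract}

\maketitle

\section{Introduction}

Whether identical oscillators synchronize depends both on their dynamics and on the way they are connected. The Master Stability Function (MSF) separates these two ingredients: the dynamics determines a stable region of the complex plane, and the network determines the Laplacian eigenvalues that must fall inside it~\cite{PC}. Reciprocal networks have a real spectrum. Directed networks need not, and they can destabilize oscillators that would synchronize on every connected undirected network~\cite{DiPatti,CM,SegnouSL}.

The same mechanism operates when units interact in groups. Directed hypergraphs and their generalized Laplacian were studied in Refs.~\cite{Gallo,Dorchain}. Recently, Segnou, Carletti and Ghosh~\cite{SCG} considered hyperedges in which $d$ tail nodes act jointly on one head node. They constructed directed hyperrings whose complex eigenvalues destabilize Stuart--Landau oscillators, and showed that fast switching among them can restore synchronization. Their examples suggest a question: how far from the real axis can interactions of order $d$ move the spectrum? Since the weights can be rescaled, the relevant quantity is the ratio $|\im\Lambda|/|\re\Lambda|$.

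For pairwise interactions the answer is classical. Dmitriev and Dynkin~\cite{DD} studied the convex hull of the entries of an eigenvector and obtained the bound $\cot(\pi/N)$, attained by the directed cycle; see Ref.~\cite{AC} for the Laplacian formulation. Kellogg and Stephens~\cite{KS} replaced $N$ by the length of the longest cycle. Later refinements use cycle affinities and winding numbers~\cite{OIK,KOI}, or a prescribed pattern of nonzero entries~\cite{VG}. Fixing $d$ does not prevent long, irreversible cycles, so these results do not directly give a bound that improves with $d$. Standardized Laplacians~\cite{AC,Chebotarev} have bounded off-diagonal entries, but every Laplacian can be rescaled into that class. We know of no earlier determination of the sector for a given interaction order.

Here we show that the role of $N$ is taken by $M=2N/(d+1)$. The largest ratio is $M/\pi+O(1)$, with an explicit error that is uniform in $d$. It is exactly $\cot(\pi/M)$ when $N/(d+1)$ is a sufficiently large integer. The upper bounds require no balance, regularity or restriction on the weights. Their proofs sort the entries of an eigenvector by angle, distribute them among $d+1$ interlaced classes, and average a comparison function over the classes. The number $2N/(d+1)$ also appears in the bound of Chv\'atal and Szemer\'edi~\cite{CS} on the shortest cycle of a digraph with minimum out-degree $d$, although we do not use their result.

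Section~\ref{sec:frame} presents the spectral results. Section~\ref{sec:SL} applies them to resonantly coupled Stuart--Landau oscillators on static and rapidly switching hypergraphs. Two of the proofs are given in the appendices.

\section{The general framework}
\label{sec:frame}

Let $d\ge1$ and $N\ge d+1$. A directed $d$-uniform hypergraph on $N$ nodes assigns a weight $p(\ell,J)\ge0$ to each pair formed by a head $\ell$ and a set $J$ of $d$ tail nodes, with $\ell\notin J$. Its generalized Laplacian~\cite{Gallo,Dorchain,SCG} acts by
\begin{equation}
(\mathbf L z)_\ell=(d-1)!\sum_J p(\ell,J)\sum_{j\in J}(z_j-z_\ell).
\end{equation}
The hypergraph is \emph{balanced} if the columns of $\mathbf L$ sum to zero. We call it \emph{connected} if the eigenvalue $0$ is simple. By Gershgorin's theorem, every nonzero eigenvalue has negative real part. We define
\begin{equation}
\kappa(N,d)=\sup\frac{|\im\Lambda|}{|\re\Lambda|},\qquad
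\mathcal S(\kappa)=\{\Lambda:\ \re\Lambda<0,\ |\im\Lambda|\le\kappa|\re\Lambda|\},
\end{equation}
where the supremum runs over the nonzero eigenvalues of all such hypergraphs. Throughout the paper,
\begin{equation}
k=d+1,\qquad M=2N/k .
\end{equation}

Each hyperedge distributes its weight over $d$ different nodes. Therefore
\begin{equation}
\label{eq:cap}
0\le \mathbf L_{\ell j}\le|\mathbf L_{\ell\ell}|/d\qquad(j\ne\ell).
\end{equation}
Suppose that $\mathbf Lz=\Lambda z$ with $\Lambda\ne0$, and that $z_\ell\neq0$. Then $r_\ell=k|\mathbf L_{\ell\ell}|/d$ is positive. The numbers $P_{\ell j}=\delta_{\ell j}+\mathbf L_{\ell j}/r_\ell$ satisfy
\begin{equation}
\label{eq:row}
0\le P_{\ell j}\le\frac1k,\qquad \sum_jP_{\ell j}=1,\qquad
\sum_jP_{\ell j}z_j=\Big(1+\frac{\Lambda}{r_\ell}\Big)z_\ell .
\end{equation}
Our upper bounds use the hypergraph only through Eq.~\eqref{eq:cap}. They thus also hold for sums of Laplacians of orders at least $d$, and for unweighted digraphs in which every node has at least $d$ inputs.

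The main tool is the following inequality on the real line, proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:pair}
Let $D>0$ and $c(s)=\int_0^{|s|}\min(t,D)\,dt$. For $\alpha=1,\dots,k$, let $s_\alpha\ge-D$, and let $f_\alpha:\mathbb R\to[0,D]$ be a $1$-Lipschitz function with $f_\alpha(s_\alpha)=0$. Then the average $f=k^{-1}\sum_\alpha f_\alpha$ satisfies
\begin{equation}
\sum_{\beta=1}^k\Big[\int_0^{s_\beta}f(t)\,dt-c(s_\beta)\Big]\le0 .
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:all}
Let $d\ge1$, $N\ge d+1$ and $M_0=\max(M,3\pi)$. Then
\begin{equation}
\label{eq:main}
\cot\frac{\pi}{\lfloor M\rfloor}\le\kappa(N,d)\le\frac{M_0}{\pi}+\frac{9\pi}{M_0}\le\frac M\pi+\frac{9\pi}M .
\end{equation}
Moreover, every $\Lambda\in\mathcal S(\cot(\pi/\lfloor M\rfloor))$ is an eigenvalue of a directed $d$-uniform hypergraph on $N$ nodes. This hypergraph can be chosen balanced if $d$ is odd, and at the same time connected if $\Lambda$ is interior to the sector.
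\end{theorem}

\begin{proof}
\emph{Construction.} Let $n=\lfloor M\rfloor$. Take disjoint groups $V_1,\dots,V_n$, indexed modulo $n$, with sizes alternately $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, beginning with the former. They use $\lceil nk/2\rceil\le N$ nodes, and the remaining nodes are left isolated. Any two consecutive groups contain at least $k$ nodes.

For each $\ell\in V_m$ choose one tail $J\subset(V_m\cup V_{m+1})\setminus\{\ell\}$. It meets $V_{m+1}$ because $|V_m|\le d$. Give it the weight $1/[(d-1)!\,|J\cap V_{m+1}|]$. Put $\omega=e^{2\pi i/n}$. The vector equal to $\omega^m$ on $V_m$ and to zero elsewhere is an eigenvector with eigenvalue $\omega-1$, whose ratio is $\cot(\pi/n)$. If $d$ is odd, all groups have the same size, all weights are equal, and the hypergraph is balanced.

With suitable equal weights, the complete $d$-uniform hypergraph has Laplacian $N^{-1}\bm1\bm1^\top-\mathbf I$, which acts as $-\mathbf I$ modulo constant vectors. Adding $b\ge0$ times this hypergraph to $a\ge0$ times the previous one gives the eigenvalues $a(\omega^{\pm1}-1)-b$. These fill the sector. Interior points have $b>0$, in which case the eigenvalue $0$ is simple.

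\emph{A comparison function.} The last inequality in Eq.~\eqref{eq:main} holds because $x/\pi+9\pi/x$ is smallest at $x=3\pi$. For the remaining one, set
\begin{equation}
D=\frac{2\pi}{M_0}\le\frac23,\qquad \lambda=\frac1{1+9D^2/4}\in[\tfrac12,1).
\end{equation}
Let $\mathbf Lz=\Lambda z$ with $z\neq0$ and $\im\Lambda>0$. Number the nodes so that the arguments $t_j=\arg z_j\in[0,2\pi)$ are nondecreasing, with $t_j=0$ if $z_j=0$. Extend the sequence to $j\in\mathbb Z$ by $t_{j+N}=t_j+2\pi$. For each residue $\alpha$ modulo $k$, define
\begin{equation}
f_\alpha(t)=\min\big(D,\ \dist(t,\{t_j:\ j\equiv\alpha\})\big),\qquad f=\frac1k\sum_\alpha f_\alpha .
\end{equation}
Translation by $2\pi$ permutes the classes, so $f$ is $2\pi$-periodic. On $[t_j,t_{j+k}]$ we have $f_j(t)=\min(t-t_j,t_{j+k}-t,D)$, whose integral is at least $D(t_{j+k}-t_j)-D^2$. Since $\sum_{j=1}^N(t_{j+k}-t_j)=2\pi k$, it follows that
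\begin{equation}
\int_0^{2\pi}f\ge2\pi D-\frac NkD^2\ge\pi D .
\end{equation}
Let $\tau$ be the mean of $\lambda f$, so that $\tau\ge\lambda D/2$. The function $H(t)=\exp\int_0^t(\lambda f-\tau)$ is periodic. We shall prove that
\begin{equation}
\label{eq:goal}
\re\Lambda+\tau\im\Lambda\le0 .
\end{equation}
This suffices, because $2/(\lambda D)=M_0/\pi+9\pi/M_0$.

\emph{Reduction to one point of each class.} Choose $\ell$ maximizing $|z_\ell|/H(t_\ell)$, and translate the angles so that $t_\ell=0$. Multiply the last identity of Eq.~\eqref{eq:row} by $(1-i\tau)/z_\ell$ and take real parts:
\begin{equation}
\label{eq:realpart}
1+\frac{\re\Lambda+\tau\im\Lambda}{r_\ell}
=\sum_jP_{\ell j}\frac{|z_j|}{|z_\ell|}(\cos t_j+\tau\sin t_j).
\end{equation}
Discard the nonpositive terms. In each remaining term, shift $j$ by a multiple of $N$ so that $|t_j-\arctan\tau|<\pi/2$. On this interval $\log(\cos t+\tau\sin t)$ has second derivative at most $-1$, and so it is at most $\tau t-t^2/2$. Also $|z_j|/|z_\ell|\le H(t_j)/H(0)$. The $j$th term is therefore at most $P_{\ell j}e^{X(t_j)}$, where
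\begin{equation}
X(t)=\lambda\int_0^tf-\frac{t^2}2 .
\end{equation}
The function $X$ is concave and tends to $-\infty$ at both ends. Hence the $k$ largest values of $X(t_j)$, $j\in\mathbb Z$, are attained on a block $W$ of $k$ consecutive indices. This block contains one index of each class. Since $P_{\ell j}\le1/k$, Eq.~\eqref{eq:goal} will follow from
\begin{equation}
\label{eq:block}
\frac1k\sum_{j\in W}e^{X(t_j)}\le1 .
\end{equation}

\emph{Application of the lemma.} For $j\in W$ put
\begin{equation}
s_j=\max(t_j,-D),\qquad w_j=\min(|t_j|,D),\qquad \tilde f_j(t)=\min(f_j(t),|t-s_j|).
\end{equation}
The average $\tilde f$ of the $\tilde f_j$ satisfies $0\le\tilde f\le f$, with $\tilde f=f$ on $[0,\infty)$. Thus $\int_0^{t_j}f\le\int_0^{s_j}\tilde f$. Define $\xi_j=\int_0^{s_j}\tilde f-c(s_j)$. Lemma~\ref{lem:pair} gives $\sum_{j\in W}\xi_j\le0$. From $w_j^2/2\le c(s_j)\le t_j^2/2$ we obtain
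\begin{equation}
\label{eq:Y}
X(t_j)\le Y_j:=\lambda\xi_j-(1-\lambda)w_j^2/2 .
\end{equation}

We claim that
\begin{equation}
\label{eq:xi}
-\tfrac32Dw_j\le\xi_j\le Dw_j .
\end{equation}
If $t_j\le D$, this follows from $|s_j|=w_j$ and $0\le\tilde f\le D$. If $t_j>D$, then
\[
\xi_j=\frac{D^2}2-\int_0^{t_j}(D-f),
\]
which gives the upper bound. For the lower bound, $X(t_j)\ge0$ implies $\xi_j\ge0$ by Eq.~\eqref{eq:Y}. If instead $X(t_j)<0=X(t_\ell)$, then $\ell\in W$, so the interval $(0,t_j)$ contains at most one point of each class. That point contributes at most $D^2$ to $\int_0^{t_j}(D-f_\alpha)$. The points of the class outside the interval contribute at most $D^2/2$ at each end. Hence $\xi_j\ge D^2/2-2D^2$, and Eq.~\eqref{eq:xi} is proved.

Consequently $-(\lambda+\frac12)Dw_j\le Y_j\le\lambda Dw_j\le1$. We use $e^Y\le1+Y+Y^2/2$ for $Y\le0$, and $e^Y\le1+Y+Y^2$ for $0\le Y\le1$. Since $2\lambda^2\le(\lambda+\frac12)^2\le9\lambda/4$ on $[\frac12,1]$, both cases give
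\begin{equation}
e^{Y_j}\le1+Y_j+\frac{9\lambda D^2}{4}\,\frac{w_j^2}2=1+\lambda\xi_j .
\end{equation}
The equality uses $9\lambda D^2/4=1-\lambda$. Averaging over $W$ proves Eq.~\eqref{eq:block}.
\end{proof}

Theorem~\ref{thm:all} gives $\kappa(N,d)=M/\pi+O(1)$ uniformly in $d$. When $M$ is an integer, its bounds differ by only $O(1/M)$. The next result removes the error for large even $M$. Its proof, given in Appendix~\ref{app:exact}, uses a planar counterpart of Lemma~\ref{lem:pair}.

\begin{theorem}
\label{thm:exact}
Let $d\ge1$, and suppose that $N/(d+1)$ is an integer not smaller than $2\times10^5$. Then
\begin{equation}
\kappa(N,d)=\cot\frac{\pi(d+1)}{2N}.
\end{equation}
The nonzero eigenvalues of directed $d$-uniform hypergraphs on $N$ nodes form exactly the sector $\mathcal S(\kappa(N,d))$.
\end{theorem}

We have not tried to optimize the threshold $2\times10^5$.

\section{Application to Stuart--Landau oscillators}
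\label{sec:SL}

\subsection{The model}

Consider the oscillators $\dot w=\sigma w-\beta|w|^2w$, with $\sigma_\Re,\beta_\Re>0$. We couple them diffusively, with complex strength $\mu$, through a monomial of total degree $q$ in the tail variables and their conjugates. We assume resonance, which means that the monomial is multiplied by $e^{i\phi}$ when all its arguments are. As shown in Ref.~\cite{SCG}, small amplitude and phase perturbations of the synchronous cycle then evolve under the matrix $\mathbf I\otimes\mathbf J_0+\mathbf L\otimes\mathbf J_{\mathbf h}$, where
\begin{equation}
\mathbf J_0=-2\sigma_\Re\begin{pmatrix}1&0\\ \beta_\Im/\beta_\Re&0\end{pmatrix},\qquad
\mathbf J_{\mathbf h}=\Big(\frac{\sigma_\Re}{\beta_\Re}\Big)^{(q-1)/2}
\begin{pmatrix}q\mu_\Re&-\mu_\Im\\ q\mu_\Im&\mu_\Re\end{pmatrix}.
\end{equation}
The MSF $\mathcal M(\Lambda)$ is the largest real part of an eigenvalue of $\mathbf J_0+\Lambda\mathbf J_{\mathbf h}$. We say that synchronization is \emph{stable} if the transverse linearized dynamics decays exponentially. Assume that $\mathcal M<0$ on the negative real axis, so that every connected undirected structure is stable, and define
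\begin{equation}
\kappa_*=\sup\{\kappa\ge0:\ \mathcal M<0\text{ on }\mathcal S(\kappa)\}.
\end{equation}

For example, suppose that $\beta_\Im=0$ and $\mu_\Re>0$. Conjugation by $\mathrm{diag}(\sqrt q,1)$ leaves $\mathbf J_0$ negative semidefinite. It makes the Hermitian part of $\Lambda\mathbf J_{\mathbf h}$ negative definite whenever $|\mu_\Im\im\Lambda|<-\mu_\Re\re\Lambda$. In this case $\kappa_*\ge\mu_\Re/|\mu_\Im|$, whatever the values of $d$ and $q$.

\begin{corollary}
\label{cor:sync}
Under the above assumptions, the following statements hold for directed $d$-uniform hypergraphs on $N$ nodes.
\begin{enumerate}
\item[(i)] If $M_0/\pi+9\pi/M_0<\kappa_*$, synchronization is stable on every connected hypergraph, for all weights. It is also stable under any given periodic switching $\mathbf L(t/\varepsilon)$ among finitely many hypergraphs whose average is connected, provided $\varepsilon$ is small enough.
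\item[(ii)] If $\cot(\pi/\lfloor M\rfloor)>\kappa_*$, stability fails on some connected hypergraph, which can be chosen balanced if $d$ is odd.
\end{enumerate}
In particular, for $6<\kappa_*<\infty$, the smallest connected hypergraph on which stability fails has
\begin{equation}
\label{eq:Nstar}
N_*=\frac\pi2(d+1)\big(\kappa_*+O(1)\big)
\end{equation}
nodes, with an absolute implied constant.
\end{corollary}

\begin{proof}
In case (i), Theorem~\ref{thm:all} places all transverse eigenvalues in the stable region. Triangularizing $\mathbf L$ modulo constant vectors gives the static statement.

Under switching, every $\mathbf L(t)$ annihilates the constant vectors, so the transverse dynamics is defined on the same quotient. The average is again the Laplacian of a $d$-uniform hypergraph, and so the averaged transverse matrix is Hurwitz. We conclude by the averaging lemma of Ref.~\cite{SBR}: if $\mathbf E$ is bounded and periodic and $\mathbf A+\langle\mathbf E\rangle$ is Hurwitz, then $\dot x=[\mathbf A+\mathbf E(t/\varepsilon)]x$ is exponentially stable for small $\varepsilon$.

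In case (ii), some interior point of $\mathcal S(\cot(\pi/\lfloor M\rfloor))$ has $\mathcal M\ge0$, and Theorem~\ref{thm:all} realizes it as an eigenvalue. Finally, for $\kappa_*>6$, case (i) applies when $M/\pi<\kappa_*-3$, and case (ii) applies when $M/\pi>\kappa_*+2$. This gives Eq.~\eqref{eq:Nstar}.
\end{proof}

Thus, at the same large value of $\kappa_*$, interactions of order $d$ guarantee synchronization in systems about $(d+1)/2$ times larger than pairwise interactions do.

\subsection{Extremal hyperrings}

Suppose that $d$ is odd and $M$ is an integer. Label the nodes by $\mathbb Z_N$ and take the residue classes modulo $M$ as the groups in Theorem~\ref{thm:all}. The construction is then a balanced hyperring in the sense of Ref.~\cite{SCG}. It is generated by the single hyperedge with head $0$ and tail
\begin{equation}
\{jM:\ 1\le j<k/2\}\ \cup\ \{1+jM:\ 0\le j<k/2\}.
\end{equation}
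The $k/2-1$ tail nodes in the head's own group do not contribute to the extremal mode, which sees a directed cycle of length $M$.

The more obvious hyperring, with tail $\{1,\dots,d\}$, has the longest-wave eigenvalue $(d-1)!\sum_{j=1}^d(e^{2\pi ij/N}-1)$. As $N/d\to\infty$, its ratio is asymptotic to $3N/[\pi(2d+1)]$. This is a fraction $3(d+1)/(4d+2)$ of the optimum, which is smaller than one for every $d\ge2$. Table~\ref{tab} compares these values.

\begin{table}[h]
\caption{The ratio $|\im\Lambda|/|\re\Lambda|$ for two constructions and two upper bounds, evaluated from the formulas in the text.}
\label{tab}
\begin{tabular}{cc|cc|cc}
$N$&$d$&tail $\{1,\dots,d\}$&ring of groups&Theorem~\ref{thm:all}&$\cot(\pi/N)$\\ \hline
30&2&5.67&6.31&7.78&9.51\\
300&9&15.06&19.08&19.57&95.49
\end{tabular}
\end{table}

For even $d$, the groups have unequal sizes and our construction is in general not balanced. A balanced alternative uses $n=\lfloor2N/(d+2)\rfloor\ge2$ groups of $(d+2)/2$ nodes. Each head $\ell\in V_m$ receives all tails in $(V_m\cup V_{m+1})\setminus\{\ell\}$ with equal weights, which gives the ratio $\cot(\pi/n)$. Asymptotically, balanced hypergraphs therefore reach at least a fraction $(d+1)/(d+2)$ of the optimum.

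\section{Conclusion}

The order of the interactions limits how far directionality can move the Laplacian spectrum. In the worst case, a directed $d$-uniform hypergraph on $N$ nodes has the spectral sector of a directed cycle on $2N/(d+1)$ nodes. We proved this up to a bounded error in the slope for all sizes, and exactly when $N/(d+1)$ is a sufficiently large integer. For resonant Stuart--Landau oscillators with a wide stable sector, it determines to leading order the size at which a connected topology can first prevent stable synchronization.

Several problems are left open. We expect that $\kappa(N,d)\le\cot(\pi/M)$ for all $N$ and $d$. Our proof does not reach small $M$, where Eq.~\eqref{eq:main} can even be weaker than the classical bound. For $d\ge2$, we have not determined the exact value at noninteger $M$, nor the optimum over balanced hypergraphs for even $d$. Hyperedges with several heads produce a second, symmetric Laplacian~\cite{Dorchain}, and it would be interesting to know how this changes the effective size.

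\appendix

\section{Proof of Lemma~\ref{lem:pair}}
\label{app:lemma}

Put $\gamma_\alpha=\min(s_\alpha,D)-f_\alpha(0)$ and
\begin{equation}
K_{\alpha\beta}=c(s_\alpha)+c(s_\beta)-\int_0^{s_\beta}f_\alpha-\int_0^{s_\alpha}f_\beta .
\end{equation}
We show that $K_{\alpha\beta}\ge\gamma_\alpha\gamma_\beta/2$ for all $\alpha,\beta$. Summation then gives
\begin{equation}
2k\sum_\beta\Big[c(s_\beta)-\int_0^{s_\beta}f\Big]=\sum_{\alpha,\beta}K_{\alpha\beta}\ge\frac12\Big(\sum_\alpha\gamma_\alpha\Big)^2\ge0,
\end{equation}
which is the lemma. Write $a=f_\alpha(0)$ and $b=f_\beta(0)$, and note that $a\le|s_\alpha|$ and $b\le|s_\beta|$. By symmetry, there are three cases.

\emph{Case $0\le s_\alpha\le s_\beta$.} Let $F_\alpha(t)=\min(|t-s_\alpha|,D)\ge f_\alpha(t)$, and define $F_\beta$ in the same way. We have
\[
\int_0^{s_\beta}F_\alpha=c(s_\alpha)+c(s_\beta-s_\alpha),\qquad
\int_0^{s_\alpha}F_\beta=c(s_\beta)-c(s_\beta-s_\alpha).
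\]
Therefore
\[
K_{\alpha\beta}=\int_0^{s_\beta}(F_\alpha-f_\alpha)+\int_0^{s_\alpha}(F_\beta-f_\beta).
\]
The integrands are nonnegative and $2$-Lipschitz, with values $\gamma_\alpha$ and $\gamma_\beta$ at zero. Restrict both integrals to $[0,t_0]$, where $t_0=\min(\gamma_\alpha,\gamma_\beta)/2\le s_\alpha$. This gives
\[
K_{\alpha\beta}\ge\int_0^{t_0}(\gamma_\alpha+\gamma_\beta-4t)\,dt=\gamma_\alpha\gamma_\beta/2 .
\]

\emph{Case $s_\alpha=-y<0\le s_\beta$.} Let $w=\min(s_\beta,D)$. For $t\ge0$ we have $f_\alpha(t)\le\min(a+t,D)$, so $\int_0^{s_\beta}f_\alpha\le c(s_\beta)+aw$. Also $\int_{-y}^0f_\beta\ge by-y^2/2$, and $c(s_\alpha)=y^2/2$ because $y\le D$. Hence $K_{\alpha\beta}\ge by-aw$. Since $\gamma_\alpha=-(y+a)$ and $\gamma_\beta=w-b$, we get
\[
K_{\alpha\beta}-\gamma_\alpha\gamma_\beta/2\ge(y-a)(w+b)/2\ge0 .
\]

\emph{Case $s_\alpha=-y$, $s_\beta=-y'$, with $0<y\le y'\le D$.} Both integrals now contribute nonnegatively. Restricting them to $[-a,0]$ gives
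\[
K_{\alpha\beta}\ge\frac{y^2+y'^2}2+\int_0^a(a+b-2t)\,dt\ge yy'+ab .
\]
Therefore $K_{\alpha\beta}-\gamma_\alpha\gamma_\beta/2\ge(y-a)(y'-b)/2\ge0$. \qed

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

Put $T=N/k$, $\delta=\pi/(2T)$, $\tau=\tan\delta$ and $\eta=1/100$. The assumption $T\ge2\times10^5$ gives
\begin{equation}
\label{eq:small}
\delta\le\eta,\qquad e^{-2\pi\tau}\cos\delta\ge\cos\eta .
\end{equation}
Theorem~\ref{thm:all} already realizes every point of the claimed sector. It remains to exclude an eigenpair $\mathbf Lz=\Lambda z$ with
\begin{equation}
\label{eq:bad}
\re\Lambda+\tau\im\Lambda>0 .
\end{equation}
Assume that one exists, normalized by $\max_j|z_j|=1$. Following Ref.~\cite{DD}, let $\Pi$ be the convex hull of the $z_j$. We shall construct a random walk on the vertices of $\Pi$ for which a certain quadratic cost has negative mean. A potential will then show that the same mean is nonnegative.

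\subsection{The polygon and its masses}

The matrices $e^{t\mathbf L}$ are stochastic for $t\ge0$, so $e^{t\Lambda}\Pi\subset\Pi$. Starting from a point of modulus one, this flow meets every ray from the origin at distance at least $e^{-2\pi\tau}$. Thus $\Pi$ contains the disk of that radius. By Eq.~\eqref{eq:small}, the outer normal of each side makes an angle at most $\eta$ with either endpoint. It follows that consecutive vertices differ in argument by at most $2\eta$. Moreover, a counterclockwise side with endpoint $v$ has direction within $\eta$ of $iv$.

Write each $z_j=\sum_vc_{jv}v$ as a convex combination of vertices, and give $v$ the mass $a_v=k^{-1}\sum_jc_{jv}>0$. The total mass is $T$. Call a probability vector $\pi$ on the vertices \emph{admissible} if $\pi_w\le a_w$ for all $w$. For a vertex $v$, define the real-linear function
\[
F_v(w)=\re[(1-i\tau)\bar vw].
\]
If $v=z_\ell$, the vector $\pi_w=\sum_jP_{\ell j}c_{jw}$ is admissible and has mean $(1+\Lambda/r_\ell)v$. By Eq.~\eqref{eq:bad},
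\begin{equation}
\label{eq:adm}
\sum_w\pi_wF_v(w)>F_v(v).
\end{equation}

Equations~\eqref{eq:adm} and~\eqref{eq:small} imply $\sum_w\pi_w|w|\cos(\arg(w/v)-\delta)>\cos\eta$. Since $1-\cos2\eta\ge2(1-\cos\eta)$, vertices at angular distance greater than $3\eta$ from $v$ have $\pi$-probability less than $1/2$. The vertices within $3\eta$ of $v$ therefore have mass greater than $1/2$. Every closed angular interval of length $8\eta$ has a vertex in its central part of length $2\eta$, and so it carries mass greater than $1/2$.

Unroll the vertices counterclockwise into a periodic, ordered sequence. We compare its terms in this order, and also regard them as points of $\mathbb C$. Assign to them consecutive intervals $I_v\subset\mathbb R$ of lengths $a_v$, and put $Z(u)=v$ on $I_v$. The preceding estimate has the following consequence.

\medskip\noindent
(G) \emph{If the mass strictly between two unrolled vertices is at most $2$, their arguments differ by at most $32\eta$.}

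\subsection{Windows}

For each $v$ there is a window $W_v=[\xi,\xi+1]$ that meets the closure of $I_v$ and satisfies
\begin{equation}
\label{eq:window}
F_v(h)>F_v(v),\qquad h=\int_{W_v}Z(u)\,du .
\end{equation}
Indeed, by Eq.~\eqref{eq:adm} and convexity, the vertices with $F_v(w)>F_v(v)$ form a nonempty arc adjacent to $v$. If this arc has mass at least one, take a unit interval in it adjacent to $I_v$. Otherwise, take the unit mass on which $F_v$ is largest. It can be chosen to be an interval containing the arc, and Eq.~\eqref{eq:window} then follows from Eq.~\eqref{eq:adm}. We choose the windows periodically.

Introduce the closed convex cones
\[
\Gamma_v=\{w:\ |\arg(w/(iv))|\le\pi/8\},\qquad
C_u=\{w:\ |\arg(w/(iZ(u)))|\le\pi/4\},
\]
both including zero. Each $C_u$ is a quadrant. We need three facts.
\begin{enumerate}
\item[(a)] For $u\in[\xi-1,\xi+2]$, the set $\Gamma_v\setminus\{0\}$ lies in the interior of $C_u$.
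\item[(b)] If $X\le Y$ are among the vertices $Z(u)$, $u\in[\xi-1,\xi+2]$, then $Y-X$ and $(1\pm i\tau)(Y-X)$ belong to $\Gamma_v$.
\item[(c)] $h-v\in\Gamma_v$.
\end{enumerate}
By (G), the vertices in question have arguments within $32\eta$ of $\arg v$, so the sides joining them have directions within $33\eta$ of $iv$. Since $34\eta<\pi/8$, this proves (a) and (b).

For (c), measure directions counterclockwise from $iv$. The tangent cone of $\Pi$ at $v$ begins at a direction $\theta\in[-\eta,\eta]$ and has aperture less than $\pi$. It contains $\Lambda v$, whose direction lies in $(0,\delta)$, so $\theta<\delta$. The function $F_v$ is positive exactly on the directions in $(\delta-\pi,\delta)$. Since $h\in\Pi$, Eq.~\eqref{eq:window} places the direction of $h-v$ in $[\theta,\delta)$.

\subsection{The potential}

Define the cost
\begin{equation}
e(X,Y)=\tfrac12|X-Y|^2-\tau\im(\bar XY).
\end{equation}
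It satisfies
\begin{equation}
\label{eq:cost}
e(X,Y)+e(Y,X)=|X-Y|^2,\qquad e(v,w)=\tfrac12(|w|^2-|v|^2)-[F_v(w)-F_v(v)].
\end{equation}
For $u\in\mathbb R$, write $A=Z(u)$ and $B=Z(u+1)$. Completing the square gives
\begin{equation}
\label{eq:square}
e(A,X)+e(X,B)=|X-m_u|^2+E_u,
\end{equation}
where
\begin{equation}
m_u-A=\tfrac12(1-i\tau)(B-A),\qquad B-m_u=\tfrac12(1+i\tau)(B-A),
\end{equation}
\begin{equation}
E_u=\tfrac14(1-\tau^2)|B-A|^2-\tau\im(\bar AB).
\end{equation}

Because $T$ is an integer, the points $Z(u+n)$, $n\in\mathbb Z$, form a sequence of period $T$. The quadratic form $\sum_{n=0}^{T-1}E_{u+n}$ is diagonal in its discrete Fourier coefficients, with multipliers
\[
(1+\tau^2)\sin\frac{\pi p}{T}\,\sin\frac{\pi(p-1)}{T}\ge0,\qquad p=0,\dots,T-1 .
\]
This is the classical inequality expressing cyclic monotonicity of a plane rotation~\cite{Asplund}. Integration over $u\in[0,1]$ gives
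\begin{equation}
\label{eq:E}
\mathcal E:=\int_0^TE_u\,du\ge0 .
\end{equation}

We split the square in Eq.~\eqref{eq:square} by Moreau's decomposition~\cite{Moreau}:
\begin{equation}
|X-m_u|^2=\varphi_u(X)+\chi_u(X),\quad
\varphi_u(X)=\dist(X,m_u+C_u)^2,\quad \chi_u(X)=\dist(X,m_u-C_u)^2 .
\end{equation}
In coordinates along the edges of $C_u$, the functions $\varphi_u$ and $\chi_u$ are the sums of the squared negative and positive parts of $X-m_u$, respectively. In particular, $\chi_u$ is convex and does not decrease in the directions of $C_u$. As in (b), property (G) shows that $m_u-A$ and $B-m_u$ lie in $C_u$. Hence $\chi_u(A)=\varphi_u(B)=0$.

For an unrolled vertex $X$, we can therefore define consistently
\begin{equation}
R_u(X)=\begin{cases}
0,&X\le A,\\
\chi_u(X)-e(A,X)=e(X,B)-\varphi_u(X)-E_u,&A\le X\le B,\\
-E_u,&X\ge B .
\end{cases}
\end{equation}
Fix a vertex $X_0$ and put $R(X)=\int_{\mathbb R}[R_u(X)-R_u(X_0)]\,du$. The integrand has compact support. Advancing $X$ by one turn replaces $R_u(X)$ by $R_{u-T}(X)$, so $R$ changes by $-\mathcal E$ per turn.

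\begin{lemma}
\label{lem:planar}
For every vertex $v$,
\[
S:=\int_{W_v}\big[e(v,Z(\beta))+R(Z(\beta))-R(v)\big]\,d\beta\ge0 .
\]
\end{lemma}

\begin{proof}
Write $Z_\alpha=Z(\alpha)$, and choose $u_0\in W_v$ in the closure of $I_v$. Thus $Z_\alpha\le v$ for $\alpha<u_0$, and $Z_\alpha\ge v$ for $\alpha>u_0$. All integrals below are over $W_v=[\xi,\xi+1]$.

For $u\notin[\xi-1,\xi+1]$, the function $R_u$ takes the same value at $v$ and throughout the window. On these vertices, $R$ is therefore a constant plus the integral over $\alpha$ of
\[
R_{\alpha-1}(X)+E_{\alpha-1}+R_\alpha(X)=\begin{cases}
e(X,Z_\alpha)-\varphi_{\alpha-1}(X),&X\le Z_\alpha,\\
\chi_\alpha(X)-e(Z_\alpha,X),&X\ge Z_\alpha .
\end{cases}
\]
When we set $X=Z_\beta$ and integrate over both variables, the terms involving $e$ cancel by antisymmetry. The first identity in Eq.~\eqref{eq:cost} then gives $S=S_1+S_2$, with
\begin{align}
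S_1&=\int_{\alpha<u_0}|Z_\alpha-v|^2+\int_{\alpha>u_0}\varphi_{\alpha-1}(v)-\iint_{\alpha<\beta}\varphi_{\beta-1}(Z_\alpha),\\
S_2&=\iint_{\alpha<\beta}\chi_\alpha(Z_\beta)-\int_{\alpha<u_0}\chi_\alpha(v).
\end{align}

For $\beta<\alpha$, facts (a) and (b) give $m_\alpha-Z_\beta\in C_\alpha$, so that $\chi_\alpha(Z_\beta)=0$. By Jensen's inequality and (c),
\[
\int_{\beta>\alpha}\chi_\alpha(Z_\beta)\,d\beta=\int\chi_\alpha(Z_\beta)\,d\beta\ge\chi_\alpha(h)\ge\chi_\alpha(v).
\]
Thus $S_2\ge0$.

For $\alpha<u_0$ put $y_\alpha=Z_\alpha$. For $\alpha>u_0$ let $y_\alpha$ be the point of $m_{\alpha-1}+C_{\alpha-1}$ nearest to $v$. In both cases,
\begin{equation}
\label{eq:y}
y_\alpha\in m_{\alpha-1}+C_{\alpha-1},\qquad Z_\alpha-y_\alpha\in\Gamma_v .
\end{equation}
Only the second assertion for $\alpha>u_0$ needs an argument. In the coordinates of $C_{\alpha-1}$, the vector $Z_\alpha-y_\alpha$ is the coordinatewise minimum of $Z_\alpha-v$ and $Z_\alpha-m_{\alpha-1}$. Both of these lie in $\Gamma_v$ by (b). By (a), this cone has the form $\{x_2\ge bx_1,\ x_1\ge b'x_2\}$ with $b,b'>0$, and so it is closed under coordinatewise minima.

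By Eq.~\eqref{eq:y} and (a), the point $y_\beta+(Z_\alpha-y_\alpha)$ lies in $m_{\beta-1}+C_{\beta-1}$. Therefore $\varphi_{\beta-1}(Z_\alpha)\le|y_\alpha-y_\beta|^2$, and
\[
S_1\ge\int|y_\alpha-v|^2-\iint_{\alpha<\beta}|y_\alpha-y_\beta|^2=\Big|\int(y_\alpha-v)\,d\alpha\Big|^2\ge0 .\qedhere
\]
\end{proof}

\subsection{The contradiction}

Consider the random walk that moves from $v$ to $w=Z(\beta)$, with $\beta$ uniform in $W_v$. Modulo full turns it is a finite Markov chain. Let $\mathbb E$ denote expectation over one step, starting from a stationary distribution. Stationarity gives $\mathbb E(|w|^2-|v|^2)=0$, so Eqs.~\eqref{eq:window} and~\eqref{eq:cost} imply
\begin{equation}
\label{eq:neg}
\mathbb E\,e(v,w)<0 .
\end{equation}
Let $\nu$ be the mean number of turns per step. If a function on the unrolled vertices changes by $g$ per turn, then it differs from $g\arg(\cdot)/2\pi$ by a periodic function, so its mean increment is $\nu g$. Lemma~\ref{lem:planar} therefore yields
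\begin{equation}
\label{eq:first}
\mathbb E\,e(v,w)\ge\nu\,\mathcal E .
\end{equation}

To control the sign of $\nu$, let $G(v)$ be twice the area swept by the radius along the boundary, from a fixed vertex to $v$. It increases by $2\,\mathrm{area}(\Pi)$ per turn. The quantities $\im(\bar vw)$ and $G(w)-G(v)$ differ by twice the area between the chord $vw$ and the corresponding boundary arc. By (b), every side of this arc makes an angle at most $\pi/4$ with the chord, so that area is at most $|w-v|^2/4$. Since $\tau\le1$, we obtain $e(v,w)\ge-\tau[G(w)-G(v)]$. Hence
\begin{equation}
\label{eq:second}
\mathbb E\,e(v,w)\ge-2\tau\nu\,\mathrm{area}(\Pi).
\end{equation}
If $\nu\le0$, Eq.~\eqref{eq:second} contradicts Eq.~\eqref{eq:neg}. If $\nu>0$, Eqs.~\eqref{eq:first} and~\eqref{eq:E} contradict it. Thus no eigenvalue satisfies Eq.~\eqref{eq:bad}. Since the spectrum is invariant under conjugation, Theorem~\ref{thm:exact} follows. \qed

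\end{document}
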